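# Mutual Information Is the Only Measure of Conditional Validity That Conformal Localization Can Safely Improve

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized Conformal Prediction (CP) transforms the conformity scores to improve their input-conditional coverage. Without distributional assumptions, no finite sample can certify that the result is conditionally valid. We study two weaker goals: guaranteeing that localization does no harm, and deciding from held-out data whether it has helped. Whether they can be met depends on how conditional miscoverage is measured.

We characterize the measures for which they can, among all lower semicontinuous functionals of the conditional coverage probabilities. On a dense class, such a measure must be a nondecreasing function of the mutual information between the score and the input. This is the quantity reduced by likelihood training of a Normalizing Flow. In mean absolute, mean squared and worst-case coverage error, and in total variation, every consistent method can lose to the unlocalized baseline by a fixed margin, however large the sample. In mutual information, one consistent method never loses, and any finite set of flows can be aggregated with leading constant one, without choosing a target distribution.

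## 1 Introduction

Split CP turns a regression model, $f$, into a Prediction Interval (PI) by ranking the score of a candidate label, $A=|Y-f(X)|$, among $N$ calibration scores (Vovk et al., 2005). The PI has the right coverage on average over the input $X$, but may over-cover some inputs and under-cover others. No informative method removes this defect for all distributions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

Colombo (2024) proposed to reduce it by replacing $A$ with $B=b(A,X)$, where $b$ is increasing in $A$. The map is trained by maximum likelihood, as a Normalizing Flow (NF), to make $B$ independent of $X$. That paper trains with a likelihood, states its guarantee in total variation, and evaluates with an estimate of the worst conditional coverage. It also reports that trained scores sometimes lose to the untrained baseline. Later work uses further measures, such as the mean absolute and mean squared coverage errors (Kiyani et al., 2024; Braun et al., 2025). These are usually treated as proxies for the same thing. We show that only the likelihood supports a distribution-free comparison with the baseline.

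### 1.1 Outline

The *coverage curve* of an input $x$ gives the actual coverage at $x$ as a function of the nominal confidence level. The *profile* of a method is the distribution of this curve when the input is random. A *criterion* is any lower semicontinuous function of the profile. It need not be an average over the inputs, or a divergence, or convex. We ask:

> *For which criteria can a consistent method be guaranteed not to lose to the baseline? For which can data tell whether a given flow beats it?*

Theorem 2.9 gives the same answer to both questions: the criterion must be a function of the mutual information $I(B;X)$. The proof of necessity has two parts.

1. A consistent method cannot see variation in $X$ below the resolution of its sample. On suitable distributions, it behaves as if it recalibrated arbitrary groups of inputs. We call this operation a *Mondrian step*. A safe criterion cannot increase under such a step (Lemma 2.3).
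2. Sequences of Mondrian steps lead from a generic profile to every valid profile with no more mutual information, up to arbitrarily small error (Theorem 2.7).

The second part is the main work. We show that the steps have exactly three extreme linear monotone quantities. One is the mutual information, and the other two impose no constraint in the limit. Section 3 then shows how to learn under this criterion.

### 1.2 An example

Let $X$ be uniform on $[0,1)$ and let the confidence level be $0.9$. Let $A\in[0,1]$ have piecewise linear conditional distribution functions with the following values.

| inputs | value at $0.89$ | value at $0.90$ |
|---|---|---|
| $X<1/2$, rare type (2% of this half) | 0.459 | 0.91 |
| $X<1/2$, common type (98% of this half) | 0.909 | 0.91 |
| $X<1/2$, average of the two types | 0.900 | 0.91 |
| $X\ge 1/2$ | 0.880 | 0.89 |

Marginally, $A$ is uniform. The baseline threshold is $0.90$, and every input is covered with probability $0.89$ or $0.91$.

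Now interleave the two types on a scale much finer than the spacing of the sample. A consistent method sees only their average and lowers its threshold on $X<1/2$ to $0.89$. One input in a hundred is then covered with probability $0.459$. The worst-case error grows from $0.01$ to $0.441$, and the mean squared error grows almost twentyfold. The mutual information decreases, by an amount that does not depend on the hidden types.

For a given criterion, such an example can be sought by hand. Theorem 2.9 shows that one exists for every criterion that is not ordered by mutual information.

## 2 Theory

The calibration samples $(A_n,X_n)$, $n=1,\dots,N$, and the test sample $(A,X)$ are i.i.d. from a distribution $P$ on $\mathbb R\times\mathcal X$. The score may be any real function of the input and the label. We take $\mathcal X=[0,1)$, which is Borel isomorphic to $\mathbb R^d$. Proofs are in Section 6.

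### 2.1 Coverage profiles

Let $\mathcal C$ be the set of distribution functions of atomless laws on $[0,1]$, with the uniform norm. Suppose the PI of confidence $\tau$ accepts a label when a statistic $U\in[0,1]$ is at most $\tau$. The coverage curve at $x$ is
$$G_x(\tau)=\mathrm{Prob}(U\le\tau\mid X=x).$$
The *profile* of $U$ is the law $\Pi$ of $G_X\in\mathcal C$. Convergence of profiles means weak convergence.

A profile is *valid* if $\int G\,d\Pi(G)=\mathrm{id}$. This is marginal validity at all levels. Conditional validity at all levels corresponds to the point mass $\delta=\delta_{\mathrm{id}}$. Let
$$\mathrm{KL}(G)=\int_0^1G'\log G',\qquad I(\Pi)=\int \mathrm{KL}(G)\,d\Pi(G),$$
with $\mathrm{KL}(G)=\infty$ if $G$ has no density. The functional $I$ is lower semicontinuous. If $\Pi$ is valid, then $I(\Pi)=I(U;X)$.

Let $\mathcal H\subset\mathcal C$ consist of the strictly increasing curves with finitely many linear pieces. It is a convex set and a group under composition. Let $\mathcal V$ be the space of continuous piecewise linear functions that vanish at $0$ and $1$. It has a basis of *tents* $h_s$, $0<s<1$, where $h_s(s)=1$ and $s$ is the only kink of $h_s$. For $G\in\mathcal H$ and $h\in\mathcal V$, we have $G+\eta h\in\mathcal H$ when $|\eta|$ is small. A change of variables gives
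$$\mathrm{KL}(G\circ M^{-1})=\mathrm{KL}(G)-\int\log M'\,dG,\qquad G,M\in\mathcal H. \tag{1}$$

A *histogram profile* is a valid profile with finite support in $\mathcal H$. It is *generic* if the span of $\{G-\mathrm{id}:G\in\operatorname{supp}\Pi\}$ contains a tent. This holds, for example, if the curves have their kinks on $m$ common knots and $m+1$ of them are affinely independent. Any histogram profile becomes generic after mixing in an arbitrarily small amount of a pair $\mathrm{id}\pm\eta h_s$. Generic profiles are therefore dense among valid ones, by

**Lemma 2.1.** *Every valid profile $\Pi$ is a limit of histogram profiles $\Pi_m$ with $I(\Pi_m)\le I(\Pi)$, whose curves equal $\mathrm{id}$ near $0$ and $1$.*

### 2.2 Calibration methods

A *method* computes a statistic $U_N\in[0,1]$ from the $N$ samples, the test sample and independent randomness. It may split the data, train flows or reweight the samples. We require the law of $U_N$ given $X$ to be atomless, as it is for conformal ranks with random tie-breaking. We write $\Pi_N(P)$ for its profile.

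The *baseline* is split CP with score $A$, in its large-sample form $U=F_A(A)$. We write $\mathcal P(\Pi)$ for the set of distributions under which the baseline has profile $\Pi$.

A method is *consistent* if $U_N-F_{A|X}(A\mid X)\to0$ in probability for each fixed $P$ with atomless conditional laws. No rate or uniformity is required. For a learned flow $U_N=\hat b(A,X)$, let $\hat G$ be the coverage curve given $X$ and the data. Then $F_{A|X}(A\mid X)=\hat G(U_N)$, so the flow is consistent whenever $\|\hat G-\mathrm{id}\|_\infty\to0$ in probability.

The *Mondrian method* cuts $\mathcal X$ into $2^{m_N}$ equal cells, where $m_N\to\infty$ and $2^{m_N}/N\to0$. It returns the smoothed conformal rank of $A$ among the scores in the cell of $X$. It satisfies

**Lemma 2.2.** *The Mondrian method is consistent. For every $P$ and $N$, its profile is valid and $I(U_N;X)\le I(A;X)$.*

### 2.3 Mondrian steps

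Let $\mathcal S$ be the cone of nonnegative multiples of histogram profiles. For a nonzero, finitely supported, nonnegative measure $\Lambda$ on $\mathcal H$, write $|\Lambda|$ for its mass and $M_\Lambda=|\Lambda|^{-1}\int G\,d\Lambda$ for its mean.

A *step* splits $\Lambda\in\mathcal S$ into finitely many nonzero nonnegative measures, $\Lambda=\sum_k\Lambda_k$, called groups. It then replaces each curve $G$ in group $k$ by $G\circ M_{\Lambda_k}^{-1}$. This is the effect of calibrating each group separately with unlimited data. The result lies in $\mathcal S$ and has the same mass. For a step from a profile, the *visible profile* is $\sum_k|\Lambda_k|\,\delta_{M_{\Lambda_k}}$.

Write $\Lambda\succeq\Lambda'$ if finitely many steps lead from $\Lambda$ to $\Lambda'$. A group with mean $\mathrm{id}$ is unchanged, and a group with a single curve is sent to $\mathrm{id}$. Hence, for $t\ge0$ and $\Gamma\in\mathcal S$,
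$$\Lambda\succeq\Lambda'\ \Longrightarrow\ t\Lambda+\Gamma\succeq t\Lambda'+\Gamma,\qquad\text{and}\qquad\Lambda\succeq|\Lambda|\,\delta. \tag{2}$$

A flow $b$ is *simple* if $b(\cdot,x)\in\mathcal H$ and $x\mapsto b(\cdot,x)$ is constant on each of finitely many intervals covering $\mathcal X$. Every consistent method can be made to perform any step, according to

**Lemma 2.3.** *Consider a step from a histogram profile $\Pi$ to $\Pi'$, with visible profile $\bar\Pi$. There are a simple flow $b$, a distribution $\bar P$ and, for each $N$, a random distribution $P_\omega$ with the following properties.*

1. *The scores $A$ and $b(A,X)$ have profiles $\bar\Pi$ and $\delta$ under $\bar P$. They have profiles $\Pi$ and $\Pi'$ under every $P_\omega$.*
2. *$d_{\rm TV}(\mathrm E_\omega P_\omega^{N+1},\bar P^{N+1})\le1/N$.*
3. *For every consistent method, there are $P_N\in\mathcal P(\Pi)$ with $\Pi_N(P_N)\to\Pi'$.*

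### 2.4 Reachable profiles

By (1), a step lowers $I$ by $\sum_k|\Lambda_k|\,\mathrm{KL}(M_{\Lambda_k})\ge0$. To show that this is the only constraint, we first show that a generic profile can produce a small amount of any other.

**Lemma 2.4.** *If $\Pi$ is generic and $\Lambda$ is a histogram profile, then $\Pi\succeq\epsilon\Lambda+(1-\epsilon)\delta$ for all sufficiently small $\epsilon>0$.*

This reduces reachability, by convex duality, to the study of linear monotone quantities. Duality provides no regularity, so the next two lemmas assume neither continuity nor measurability.

**Lemma 2.5.** *Let $\Psi:\mathcal H\to\mathbb R$ satisfy $\Psi(\mathrm{id})=0$, and suppose no step increases $\int\Psi\,d\Lambda$. Then $\Psi$ is convex and*
$$G\mapsto\Psi(G\circ M^{-1})-\Psi(G)\quad\text{is affine for every }M\in\mathcal H. \tag{3}$$

**Lemma 2.6.** *If $\Psi:\mathcal H\to\mathbb R$ is convex and satisfies (3), there are $\rho,a_0,a_1\ge0$ such that*
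$$\Psi(G)=\rho\,\mathrm{KL}(G)-a_0\log G'(0)-a_1\log G'(1)+\text{an affine function of }G.$$

The two endpoint terms can be removed from a target profile by an arbitrarily small perturbation. This leads to

**Theorem 2.7.** *Let $\Pi$ be generic. The closure of $\{\Pi':\Pi\succeq\Pi'\}$ is the set of all valid profiles $\Pi'$ with $I(\Pi')\le I(\Pi)$.*

Some nondegeneracy is needed. If all curves of $\Pi$ are exact at one level $\tau$, they remain so after every step.

### 2.5 Safe and testable criteria

A criterion assigns a number $R(\Pi)\in[0,\infty]$ to each profile, smaller values being better. Our only standing requirement is

**Assumption 2.8.** *$R$ is lower semicontinuous.*

Examples include:

- the $L^p(\Pi)$ norm, $1\le p\le\infty$, of $G(\tau)-\tau$, of its negative part, or of $\|G-\mathrm{id}\|_\infty$;
- the fraction of inputs whose coverage is below $\tau-\eta$, for a fixed $\eta>0$;
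- the average total variation distance, or any average $f$-divergence, between $G$ and the uniform law.

A method is *$R$-safe* if, for every generic $\Pi$,
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P(\Pi)}R(\Pi_N(P))\le R(\Pi).$$
This is a mild demand. The baseline profile is held fixed, and the excess may vanish arbitrarily slowly.

The criterion is *testable* if every simple flow $b$ admits a sequence of tests, based on $N$ samples, with the following property. Let $\Pi_A$ and $\Pi_B$ each be generic or equal to $\delta$, with $R(\Pi_A)\ne R(\Pi_B)$. Then the tests identify the better of $A$ and $B=b(A,X)$ with probability tending to one, uniformly over all $P$ under which these scores have profiles $\Pi_A$ and $\Pi_B$.

Finally, $R$ is *sensitive* if $R(\Pi)>R(\delta)$ for all generic $\Pi$. A tent does not vanish in $(0,1)$, so a generic profile violates conditional validity at every level. In particular, the single-level $L^p$ errors are sensitive.

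**Theorem 2.9.** *Under Assumption 2.8, the following are equivalent.*

- *(a) Some consistent method is $R$-safe.*
- *(b) $R(\Pi')\le R(\Pi)$ whenever $\Pi$ is generic, $\Pi'$ is valid and $I(\Pi')\le I(\Pi)$.*

*If $R$ is sensitive, they are also equivalent to*

- *(c) $R$ is testable.*

*If (b) holds, then $R=\varphi(I)$ on generic profiles, for a nondecreasing $\varphi$. This extends to all valid profiles if each of them is a limit of generic profiles along which $R$ converges to its value.*

*If (b) fails, there are a generic $\Pi$ and an $\epsilon>0$ such that every consistent method satisfies*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P(\Pi)}R(\Pi_N(P))\ge R(\Pi)+\epsilon. \tag{4}$$

The test in (c) is the sign of $N^{-1}\sum_n\log\partial_Ab(A_n,X_n)$. This is the NF objective of Colombo (2024) with a uniform target, evaluated on held-out data.

The usual criteria are excluded by

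**Corollary 2.10.** *Let $R$ satisfy Assumption 2.8 and condition (b).*

1. *If $R(\Pi)\to0$ as $\operatorname{ess\,sup}_{G\sim\Pi}\|G-\mathrm{id}\|_\infty\to0$, then $R$ vanishes on all valid profiles.*
2. *If $R(\Pi)=\int\Psi\,d\Pi$, where $\Psi\ge0$ is finite on $\mathcal H$ and $\Psi(\mathrm{id})=0$, then $\Psi=c\,\mathrm{KL}$ on $\mathcal H$ for some $c\ge0$.*

Part 1 gives (4) for every nontrivial criterion controlled by the worst-case coverage error. Part 2 gives it for total variation, the Hellinger and $\chi^2$ divergences, and the reverse Kullback–Leibler divergence.

## 3 Implementation

Up to a constant, the expected negative log-likelihood of a flow with target distribution $Q$ is $I(B;X)+\mathrm{KL}(P_B\|Q)$; see Cotton (2026). Conformal calibration makes the second term irrelevant. In a restricted model class, however, that term can decide which flow is selected. The following algorithm competes with the first term alone.

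### 3.1 Models

Let $A$ take values in an open interval and have no atoms given $X$. Let $b_1,\dots,b_J$ be measurable flows, each mapping this interval increasingly and bijectively onto $(0,1)$ for every $x$. Write $B_j=b_j(A,X)$. One of them may be a reparametrization of the baseline. Fix a resolution $K\le n$, set $\gamma=4\sqrt{K/n}$, and take two independent training sets of size $n$.

1. On the first set, let $\hat F_j\in\mathcal H$ be the linear interpolant that sends the $i$-th smallest value of $B_j$ to $i/(n+1)$. Put $c_j=\hat F_j\circ b_j$.
2. For a probability vector $w$, define the flow $c_w=\sum_jw_jc_j$ and its bin index $S_w=\lceil Kc_w\rceil$. Let $q_j(w,a,x)$ be the length of the image, under $c_j(\cdot,x)$, of the interval $\{a':S_w(a',x)=S_w(a,x)\}$. Then $\sum_jw_jq_j=1/K$.
3. Start from uniform weights $w^1$ and pass once through the second set, with
$$w_j^{t+1}=w_j^t\,\frac{Kq_j(w^t,A_t,X_t)+\gamma}{1+\gamma}.$$
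4. Return $\hat w=w^T$ and $\hat S=S_{\hat w}$, where $T$ is uniform on $\{1,\dots,n\}$.

### 3.2 Results

**Theorem 3.1.** *Let $P_{\hat S|X}$ be the law of $\hat S(A,X)$ given $X$, the training data and $T$. Then*
$$\mathrm E\,\mathrm{KL}\big(P_{\hat S|X}\,\big\|\,\mathrm{Uniform}\{1,\dots,K\}\big)\le\min_jI(B_j;X)+\frac{\log J}{n}+5\sqrt{\frac Kn}. \tag{5}$$
*Split CP with score $\hat S$, random tie-breaking and a fresh calibration set of any size has a valid profile whose mutual information obeys the same bound.*

No density, smoothness, bounded Jacobian or correct specification is assumed. By Pinsker's inequality, the PI $\{c_{\hat w}\le k/K\}$ has mean squared conditional coverage error at most half the right side of (5), for every $k$.

## 4 Related work

**Learned conformity scores.** Input-dependent scores go back at least to Papadopoulos et al. (2008). Chernozhukov et al. (2021), Colombo (2024), Plassier et al. (2025) and Laplante (2026) relate conditional coverage to the accuracy of an estimated transformation. Cotton (2026) identifies $I(A;X)$ with the log-score regret of pooling residuals. These works show that likelihood is a useful objective. Theorem 2.9 shows that safety forces it. The oracle inequality of Bao et al. (2026) concerns the mean squared coverage error and involves assumptions on a weight class and a projection error. Theorem 3.1 needs neither. It builds on the progressive mixture rule (Yang, 2000; Catoni, 2004), to which it adds the treatment of unknown marginal laws.

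**Evaluating conditional validity.** Braun et al. (2025) estimate lower bounds on coverage errors. The empirical guarantee of Colombo (2026) requires a prior bound on an estimation error. Min et al. (2026) and Zhou et al. (2026) select methods by estimated conditional coverage. Theorem 2.9 shows that, for the usual errors, uniform guarantees need assumptions even to rank two scores. Gruber and Buettner (2022) observed that differences of proper scores measure the gain from an injective recalibration. The implication from (b) to (c) uses the same cancellation.

**Impossibility and consistency.** Hiding structure below the sample spacing is a standard device (Lei and Wasserman, 2014; Barber, 2020; Barber et al., 2021), and Lemma 2.3 adapts it. Consistency of histogram conformal methods is known (Vovk, 2019). To our knowledge, Theorems 2.7 and 2.9 are new.

**Characterizations of information.** Earlier uniqueness theorems assume locality (Bernardo, 1979), a data-processing axiom (Jiao et al., 2015), invariance under all congruent Markov maps (Chentsov, 1982), or diffeomorphism invariance in dimension at least two (Bauer et al., 2016). We assume none of these. The only symmetries that arise here preserve order, so cells cannot be permuted, and Lemma 2.6 has two additional solutions. Lemma 2.5 is related to the characterizations of Bregman divergences by Banerjee et al. (2005) and Frankel and Kamenica (2019). Classifying monotone quantities through reachability, cancellation and convex separation is an idea from Lieb and Yngvason (1999) and Fritz (2017).

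## 5 Discussion and limitations

The negative results are worst-case statements. Their distributions vary quickly in $X$, so they do not conflict with guarantees under known smoothness. For a general criterion, the margin in (4) is not explicit, although Section 1.2 shows that it can be large.

Our criteria depend on the coverage profile alone. This excludes interval length and proper scores that use the geometry of the label space. It also excludes coverage over a restricted family of groups, such as slabs. Those quantities can often be estimated, but they do not determine input-conditional coverage.

We do not claim that the last term of (5) is optimal, and we report no experiments. It remains open whether Theorem 2.7 holds for every valid profile that violates conditional validity at all levels.

## References

- Banerjee, Guo and Wang (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*.
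- Bao, Zhang, Wang, Ren and Zou (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.
- Barber (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.*
- Barber, Candès, Ramdas and Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.
- Bauer, Bruveris and Michor (2016). Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bull. London Math. Soc.*
- Bernardo (1979). Expected information as expected utility. *Ann. Statist.*
- Braun, Holzmüller, Jordan and Bach (2025). Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779.
- Catoni (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Chentsov (1982). *Statistical Decision Rules and Optimal Inference*. AMS.
- Chernozhukov, Wüthrich and Zhu (2021). Distributional conformal prediction. *PNAS*.
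- Colombo (2024). Normalizing flows for conformal regression. *UAI*. arXiv:2406.03346.
- Colombo (2026). PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023.
- Cotton (2026). Marginally useful: an information-gap identity in conformal prediction. arXiv:2608.07479.
- Frankel and Kamenica (2019). Quantifying information and uncertainty. *Amer. Econ. Rev.*
- Fritz (2017). Resource convertibility and ordered commutative monoids. *Math. Struct. Comput. Sci.*
- Gruber and Buettner (2022). Better uncertainty calibration via proper scores for classification and beyond. *NeurIPS*.
- Jiao, Courtade, Venkat and Weissman (2015). Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Inf. Theory*.
- Kiyani, Pappas and Hassani (2024). Conformal prediction with learned features. arXiv:2404.17487.
- Laplante (2026). A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.
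- Lei and Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.
- Lieb and Yngvason (1999). The physics and mathematics of the second law of thermodynamics. *Physics Reports*.
- Min, Peng and Zou (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- Papadopoulos, Gammerman and Vovk (2008). Normalized nonconformity measures for regression conformal prediction. *AIA*.
- Plassier, Fishkov, Dheur, Guizani, Ben Taieb, Panov and Moulines (2025). Rectifying conformity scores for better conditional coverage. *ICML*.
- Vovk (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk (2019). Universally consistent conformal predictive distributions. *COPA*.
- Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang (2000). Mixing strategies for density estimation. *Ann. Statist.*
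- Zhou, Zhang, Tao and Yang (2026). Conformal prediction assessment: a framework for conditional coverage evaluation and selection. arXiv:2603.27189.

## 6 Proofs

**Proof of Lemma 2.1.** Apply four operations in turn.

1. Replace each curve by its linear interpolant on the grid $\{i/m\}$.
2. Cut the resulting finite-dimensional simplex into finitely many Borel sets of small diameter, and replace the curves in each set by their mean.
3. Replace $G$ by $(1-\eta)G+\eta\,\mathrm{id}$, which belongs to $\mathcal H$.
4. Replace $G$ by the curve equal to $\eta+(1-2\eta)G\big(\frac{\tau-\eta}{1-2\eta}\big)$ on $[\eta,1-\eta]$ and to $\mathrm{id}$ elsewhere.

Each operation preserves validity and can be made to move the profile arbitrarily little. The first three do not increase $I$, by Jensen's inequality. The fourth multiplies it by $1-2\eta$. $\square$

**Proof of Lemma 2.2.** Let $Z$ be the cell of $X$, and let $N_Z$ be the number of calibration inputs in it. Given the cells of all inputs, the $N_Z+1$ scores in $Z$ are i.i.d. Hence $U_N$ is uniform and independent of $Z$. Given $(A,Z)$, it is independent of $X$. The chain rule and data processing give
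$$I(U_N;X)=I(U_N;X\mid Z)\le I(A;X\mid Z)\le I(A;X).$$

Now assume atomless conditional laws. Given $(A,Z,N_Z)$, the number of smaller scores in the cell is binomial with success probability $F_{A|Z}(A\mid Z)$. Also $\mathrm E(N_Z+1)^{-1}\le2^{m_N}/(N+1)\to0$. So $U_N-F_{A|Z}(A\mid Z)\to0$ in probability. By martingale convergence, almost surely $F_{A|Z}(a\mid Z)\to F_{A|X}(a\mid X)$ for all rational $a$. The limit is a continuous distribution function, so the convergence is uniform in $a$. $\square$

**Proof of Lemma 2.3.** Let the groups be $\Lambda_k$, with means $M_k$. Let $X$ be uniform, and cut $\mathcal X$ into intervals $\mathcal X_k$ of lengths $|\Lambda_k|$. For $x\in\mathcal X_k$, set $b(a,x)=M_k(a)$ and let $A$ have conditional distribution function $M_k$ under $\bar P$.

To define $P_\omega$, cut each $\mathcal X_k$ into finitely many cells of length at most $N^{-3}$. View each cell as a circle. Divide it into arcs labeled by the curves of $\Lambda_k$, with lengths proportional to their weights. Rotate the circles by independent uniform angles $\omega$. On an arc labeled $G$, give $A$ the distribution function $G$. There, $b(A,X)$ has distribution function $G\circ M_k^{-1}$. This proves part 1. Since $\Pi$ is valid, $A$ is uniform, so $P_\omega\in\mathcal P(\Pi)$.

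The $N+1$ inputs fall in distinct cells except with probability at most $\binom{N+1}{2}N^{-3}\le1/N$. When they do, averaging over $\omega$ makes the scores conditionally independent, with the same conditional laws as under $\bar P$. This proves part 2.

Consistency gives $\mathrm E_{\bar P}|U_N-b(A,X)|\to0$. By part 2, we can choose $P_N=P_{\omega_N}$ with $\mathrm E_{P_N}|U_N-b(A,X)|\to0$. The Wasserstein distance between the conditional laws of $U_N$ and $b(A,X)$ given $X$ then tends to zero in probability. The curves of $b(A,X)$ range over a fixed finite set of continuous functions. So the uniform distance between the two curves also tends to zero in probability, which proves part 3. $\square$

**Proof of Lemma 2.4.** Let $\mathcal T$ be the union of the supports of the profiles reachable from $\Pi$. By (2), $\mathrm{id}\in\mathcal T$ and the reachable profiles form a convex set. Thus every finite subset of $\mathcal T$ lies in the support of a single reachable profile.

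It suffices to prove $\mathcal T=\mathcal H$. Indeed, some reachable profile then dominates $\epsilon\Lambda$ for all small $\epsilon$. The remainder belongs to $\mathcal S$, and (2) sends it to $(1-\epsilon)\delta$.

Let $\mathcal M$ be the convex hull of $\mathcal T$, let $W=\operatorname{span}(\mathcal T-\mathrm{id})$, and let
$$\mathcal O=\{M\in\mathcal M:\ \text{for each }h\in W,\ M+\eta h\in\mathcal M\text{ for all small }|\eta|\}.$$
By convexity, $\mathcal O$ meets each line in $\mathrm{id}+W$ in an open set. We have $\mathrm{id}\in\mathcal O$. To see this, note that any $h\in W$ involves finitely many curves of $\mathcal T$, and perturb the weights of a reachable profile that charges all of them.

*Step 1: invariance.* Let $M\in\mathcal O$ and $G\in\mathcal T$. Since $M+\eta(M-G)\in\mathcal M$ for some $\eta>0$, the curve $M$ is the mean of a finitely supported probability measure on $\mathcal T$ that charges $G$. A small multiple of that measure is dominated by a reachable profile and can serve as a group. Therefore $G\circ M^{-1}\in\mathcal T$. Composition on the right is linear, so
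$$\mathcal T\circ M^{-1}\subseteq\mathcal T,\qquad\mathcal M\circ M^{-1}\subseteq\mathcal M,\qquad W\circ M^{-1}\subseteq W. \tag{6}$$

*Step 2: $W=\mathcal V$.* Since $\Pi$ is generic, $W$ contains a tent $h_s$. Choose $\eta_0>0$ such that $M_\eta=\mathrm{id}+\eta h_s\in\mathcal O$ for $|\eta|\le\eta_0$. For these $\eta$, (6) gives $h_{s+\eta}=h_s\circ M_\eta^{-1}\in W$.

Let $M=M_{\pm\eta_0}$, and suppose $h_r\in W$ with $r\ne s$. The function $h_r\circ M^{-1}\in W$ has a kink at $M(r)$, and its only other possible kink is at $M(s)$. As $h_{M(s)}\in W$, we obtain $h_{M(r)}\in W$.

The set $\{r:h_r\in W\}$ thus contains $[s-\eta_0,s+\eta_0]$ and is mapped into itself by $M_{\eta_0}$ and $M_{-\eta_0}$. The iterates of $s$ under these maps tend to $1$ and $0$, respectively, because neither has an interior fixed point. The iterated images of the interval therefore cover $(0,1)$, and $W=\mathcal V$.

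*Step 3: connectedness.* Now $\mathcal O$ is the algebraic interior of $\mathcal M$ in $\mathrm{id}+\mathcal V$. For $M\in\mathcal O$, the map $G\mapsto G\circ M^{-1}$ is an affine bijection of $\mathrm{id}+\mathcal V$ that sends $\mathcal M$ into itself. It therefore sends $\mathcal O$ into itself. So $\mathcal O$ is a subgroup of $\mathcal H$.

Its right cosets are images of $\mathcal O$ under affine bijections. They partition every segment in $\mathcal H$ into relatively open sets. A segment is connected, so there is only one coset, and $\mathcal O=\mathcal H$. Applying (6) to $\mathrm{id}\in\mathcal T$ gives $\mathcal T=\mathcal H$. $\square$

**Proof of Lemma 2.5.** Let $\mathcal E$ be the space of finitely supported signed measures $\nu$ on $\mathcal H$ with total mass zero and $\int G\,d\nu=0$. A function on $\mathcal H$ is affine exactly when it integrates to zero against all of $\mathcal E$.

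For any nonzero, finitely supported, nonnegative $\Lambda$, define
$$D(\Lambda)=\int\Psi(G\circ M_\Lambda^{-1})\,d\Lambda(G).$$
Suppose $\Lambda=\Lambda_1+\Lambda_2$. Composing all curves with $M_\Lambda^{-1}$ gives an element of $\mathcal S$, split into groups with means $M_{\Lambda_k}\circ M_\Lambda^{-1}$. The corresponding step sends $G\circ M_\Lambda^{-1}$ to $G\circ M_{\Lambda_k}^{-1}$. Hence $D(\Lambda)\ge D(\Lambda_1)+D(\Lambda_2)$. Being positively homogeneous, $D$ is concave. It vanishes on point masses, so $D\ge0$.

Fix $\nu\in\mathcal E$ and let $\beta(M)=\int\Psi(G\circ M^{-1})\,d\nu(G)$. We claim that $\beta$ is constant.

Given $M_0,M_1\in\mathcal H$, the curve $M_t=(1-t)M_0+tM_1$ lies in $\mathcal H$ for $t$ in some interval $[-\eta,1+\eta]$. Each endpoint of this extended segment is the mean of a finitely supported probability measure that charges all of $\operatorname{supp}\nu$: give those curves small weights and compensate with one further curve. Interpolate linearly between the two measures to obtain $\Lambda_t$, with mean $M_t$.

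For some $s_0>0$, the measure $\Lambda_t+s\nu$ is nonnegative for all $|s|\le s_0$ and all such $t$. Its mean is $M_t$, so
$$D(\Lambda_t+s\nu)=d(t)+s\beta(M_t),\qquad d(t)=D(\Lambda_t).$$
Midpoint concavity between $(t+r,\pm s_0)$ and $(t-r,\mp s_0)$ gives
$$s_0|\beta(M_{t+r})-\beta(M_{t-r})|\le2d(t)-d(t+r)-d(t-r).$$
Take $r=1/(2k)$ and sum over $t=r,2r,\dots,1-r$. On the left, keep only the odd multiples of $r$. This yields
$$s_0|\beta(M_1)-\beta(M_0)|\le[d(r)-d(0)]-[d(1)-d(1-r)].$$
The concave function $d$ is continuous at the interior points $0$ and $1$. Letting $k\to\infty$ proves the claim.

The identity $\beta(M)=\beta(\mathrm{id})$, for all $\nu\in\mathcal E$, is (3). For a probability measure $\Lambda$, take $\nu=\Lambda-\delta_{M_\Lambda}$. Then
$$\int\Psi\,d\Lambda-\Psi(M_\Lambda)=\beta(\mathrm{id})=\beta(M_\Lambda)=D(\Lambda)\ge0,$$
which is convexity. $\square$

**Proof of Lemma 2.6.** Let $\Delta_m=\{u:0<u_1<\dots<u_m<1\}$, with $u_0=0$ and $u_{m+1}=1$. For $s,u\in\Delta_m$, let $G_{s,u}\in\mathcal H$ interpolate the points $(s_i,u_i)$. Fix one $s$ for each $m$ and put $\Phi_m(u)=\Psi(G_{s,u})$. This function is convex, hence continuous. Since $G_{s',u}=G_{s,u}\circ G_{s',s}$, property (3) shows that changing $s$ changes $\Phi_m$ by an affine function.

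Let $\theta_i=(u_i-u_{i-1})/(u_{i+1}-u_{i-1})$. If $s$ and $u$ have the same value of $\theta_i$, then $G_{s,u}$ has no kink at $s_i$, and that knot can be deleted. Therefore, for $m\ge2$ and each $i$,
$$\Phi_m(u)=\Phi_{m-1}(u_{-i})+c_0(\theta_i)+\sum_{1\le j\le m,\ j\ne i}c_j(\theta_i)u_j. \tag{7}$$
The coefficients depend on $m$ and $i$. They are continuous, because $\Phi_m$ and $\Phi_{m-1}$ are continuous and $(\theta_i,u_{-i})\in(0,1)\times\Delta_{m-1}$ is a smooth coordinate system. All derivatives below are distributional. The chain rule holds for composition with smooth maps of full rank.

*Step 1: distant knots do not interact.* Write the arguments of $\Phi_3$ as $(x,y,z)$. Let $c$ be the coefficient of $z$ in (7) for $i=1$, and let $\tilde c$ be the coefficient of $x$ for $i=3$. Fix $y$, and take the mixed difference of $\Phi_3$ over $x\in\{\theta y,\theta'y\}$ and $z\in\{y+\vartheta(1-y),\,y+\vartheta'(1-y)\}$. Computing it from both representations gives
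$$[c(\theta)-c(\theta')](\vartheta-\vartheta')(1-y)=[\tilde c(\vartheta)-\tilde c(\vartheta')](\theta-\theta')\,y.$$
This holds for all $y\in(0,1)$, so both sides vanish and $c$ is constant. By (7) with $i=1$,
$$\partial_y\partial_z\Phi_3(x,y,z)=\partial_y\partial_z\Phi_2(y,z)=:w(y,z).$$

*Step 2: neighboring knots.* Now use (7) with $i=2$. Put $\theta=(y-x)/(z-x)$ and $\ell=c_0(\theta)+c_1(\theta)x+c_3(\theta)z$. Differentiation gives
$$(z-y)^2w(y,z)=(1-\theta)^2\big[(z-x)c_3'(\theta)-\ell_\theta-\theta\ell_{\theta\theta}\big].$$
In the coordinates $(\theta,y,z)$, we have $x=(y-\theta z)/(1-\theta)$. So all second derivatives of the right side in $(y,z)$ vanish. The left side does not depend on $\theta$, and is therefore an affine function $\kappa+\rho y+\sigma z$ on $\Delta_2$. Integrating,
$$\Phi_2(y,z)=(\kappa+\sigma y+\rho z)\log(z-y)+f(y)+g(z),$$
with $f$ and $g$ continuous on $(0,1)$.

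*Step 3: the boundary.* By (7) with $m=2$ and $i=1$, the function $\Phi_2(y,z)-\Phi_1(z)$ is affine along rays from $(0,0)$. Its second radial derivative vanishes, so
$$-\kappa+\sigma y+\rho z+y^2f''(y)+z^2g''(z)=z^2\Phi_1''(z).$$
Separating variables gives a constant $a_0$ with
$$f''(u)=\frac{a_0}{u^2}-\frac\sigma u,\qquad\Phi_1''(u)=g''(u)+\frac{a_0-\kappa}{u^2}+\frac\rho u.$$
For $i=2$, the function $\Phi_2(y,z)-\Phi_1(y)$ is affine along rays from $(1,1)$. With $\bar\kappa=\kappa+\sigma+\rho$, the same computation gives a constant $a_1$ with
$$g''(u)=\frac{a_1}{(1-u)^2}+\frac\rho{1-u},\qquad\Phi_1''(u)=f''(u)+\frac{a_1-\bar\kappa}{(1-u)^2}-\frac\sigma{1-u}.$$
Comparing the coefficients of $u^{-2}$ and $u^{-1}$ in the two expressions for $\Phi_1''$ yields $\kappa=0$ and $\sigma=-\rho$. Hence, up to an affine function,
$$\Phi_2=\rho\big[y\log y+(z-y)\log(z-y)+(1-z)\log(1-z)\big]-a_0\log y-a_1\log(1-z).$$

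*Step 4: any number of knots.* Let $\Psi_0(G)=\rho\,\mathrm{KL}(G)-a_0\log G'(0)-a_1\log G'(1)$. By (1) and the chain rule, $\Psi_0$ satisfies (3). The functions $\tilde\Phi_m$ associated with $\Psi-\Psi_0$ are thus continuous and satisfy (7). By Step 3, $\tilde\Phi_2$ is affine.

Let $m\ge3$ and suppose $\tilde\Phi_{m-1}$ is affine. By (7), $\tilde\Phi_m$ is affine on each hyperplane $\{\theta_i=\text{constant}\}$. Its Euclidean Hessian therefore vanishes on any two smooth vector fields tangent to this family of hyperplanes. This is immediate when the coefficients in (7) are smooth, and extends to continuous coefficients by locally uniform approximation.

The map $u\mapsto(\theta_1,\dots,\theta_m)$ is a diffeomorphism onto $(0,1)^m$, since it records the ratios of consecutive gaps. Let $v_j=\partial/\partial\theta_j$. For any $j,k$ there is an $i\notin\{j,k\}$, and both $v_j$ and $v_k$ are tangent to the level sets of $\theta_i$. So the Hessian vanishes on all pairs from this frame, and $\tilde\Phi_m$ is affine. Any two curves in $\mathcal H$ share a grid of knots, so $\Psi-\Psi_0$ is affine on $\mathcal H$.

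Finally, convexity gives
$$\Phi_1''(u)=\frac{\rho}{u(1-u)}+\frac{a_0}{u^2}+\frac{a_1}{(1-u)^2}\ge0,\qquad\partial_y^2\Phi_3=\frac\rho{y-x}+\frac\rho{z-y}\ge0.$$
Thus $a_0,a_1,\rho\ge0$. $\square$

**Proof of Theorem 2.7.** Steps preserve validity and do not increase $I$. Validity is a closed condition and $I$ is lower semicontinuous. This proves one inclusion.

For the other, Lemma 2.1 lets us assume that $\Pi'$ is a histogram profile with $I(\Pi')\le I(\Pi)$, whose curves equal $\mathrm{id}$ near $0$ and $1$. By (2), the set $\mathcal K=\{\Lambda-\Lambda':\Lambda\succeq\Lambda'\}$ is a convex cone in the space $\mathcal E$ from the proof of Lemma 2.5. Put $e=\Pi-\delta\in\mathcal K$.

*Step 1: $e$ is an algebraic interior point of $\mathcal K$.* Let $\nu=\nu_+-\nu_-\in\mathcal E$ and $h=\int(G-\mathrm{id})\,d\nu_\pm$. Add $s^{-1}\delta_{\mathrm{id}-sh}$ to both parts, for a small $s>0$. This writes $\nu=\Lambda_1-\Lambda_2$, with $\Lambda_1,\Lambda_2\in\mathcal S$ of the same mass $\mu$. Then
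$$Ce+\nu=\big[Ce-(\Lambda_2-\mu\delta)\big]+\big[\Lambda_1-\mu\delta\big].$$
For large $C$, the first bracket lies in $\mathcal K$ by Lemma 2.4. The second does by (2).

*Step 2: $\Pi-\Pi'+\eta e\in\mathcal K$ for all $\eta>0$.* Suppose not. Since $\mathcal K$ has an algebraic interior point, the Hahn–Banach theorem gives a nonzero linear functional $L$ on $\mathcal E$ with $L\ge0$ on $\mathcal K$ and $L(\Pi-\Pi'+\eta e)\le0$. Step 1 gives $L(e)>0$, so $L(\Pi-\Pi')<0$.

Extend $L$ linearly to all finitely supported signed measures, and set $\Psi(G)=L(\delta_G-\delta)$. Then $L(\nu)=\int\Psi\,d\nu$ on $\mathcal E$, and no step increases $\int\Psi\,d\Lambda$. Apply Lemmas 2.5 and 2.6. The endpoint terms vanish on $\Pi'$, so
$$L(\Pi-\Pi')=\rho\,[I(\Pi)-I(\Pi')]-a_0\int\log G'(0)\,d\Pi-a_1\int\log G'(1)\,d\Pi.$$
Validity gives $\int G'(0)\,d\Pi=\int G'(1)\,d\Pi=1$. By Jensen's inequality, the right side is nonnegative. This is a contradiction.

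*Step 3: cancellation.* Put $\Gamma=(1+\eta)\Pi$ and $\Gamma'=\Pi'+\eta\delta$. By Step 2, $\Gamma-\Gamma'=\Lambda-\Lambda'$ for some $\Lambda\succeq\Lambda'$. Hence
$$\Gamma+\Lambda'=\Gamma'+\Lambda\succeq\Gamma'+\Lambda'.$$
Divide this relation by $k$ and apply it $k$ times, reusing the same $\Lambda'/k$. By (2), $\Gamma+\Lambda'/k\succeq\Gamma'+\Lambda'/k$.

For large $k$, Lemma 2.4 gives $\eta\Pi\succeq\Lambda'/k+(\eta-|\Lambda'|/k)\delta$. Combine the last two relations, and then send $\Lambda'/k$ to a multiple of $\delta$. We obtain
$$(1+2\eta)\Pi\succeq\Pi'+2\eta\delta.$$
Dividing by $1+2\eta$ and letting $\eta\to0$ completes the proof. $\square$

**Proof of Theorem 2.9.** *(b) implies (a).* If $P\in\mathcal P(\Pi)$, then $I(A;X)=I(\Pi)$, because $F_A(A)$ determines $A$ almost surely. By Lemma 2.2 and (b), the Mondrian method has $R(\Pi_N(P))\le R(\Pi)$ for every $N$.

*(b) implies (c).* Let $\Pi_A$ and $\Pi_B$ be generic or equal to $\delta$. By (b), and because $\delta$ is the only profile with $I=0$, a strict inequality between their values of $R$ implies the same strict inequality for $I$. By (1),
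$$I(\Pi_A)-I(\Pi_B)=\mathrm E\log\partial_Ab(A,X).$$
The integrand is bounded for a simple flow. By Hoeffding's inequality, its sample mean has the right sign with probability tending to one, uniformly over the distributions with these profiles.

*Failure of (b) gives a harmful step.* Call a step generic if its source, its result and its visible profile are all generic. We show that (b) holds if no generic step increases $R$.

Let $\Pi$ be generic and let $\Pi=\Pi^0,\Pi^1,\dots,\Pi^T$ be any chain of steps. For $\eta\in(0,1)$, set
$$\tilde\Pi^t=(1-\eta)\Pi^t+\eta\Big[\Big(1-\frac t{T+1}\Big)\Pi+\frac t{T+1}\,\delta\Big].$$
One step leads from $\tilde\Pi^t$ to $\tilde\Pi^{t+1}$. It uses the original groups scaled by $1-\eta$, one group for each curve of $\frac\eta{T+1}\Pi$, and one remaining group with mean $\mathrm{id}$. Its source, result and visible profile all charge every curve of $\Pi$, so the step is generic.

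Thus $R(\tilde\Pi^T)\le R(\Pi)$. Letting $\eta\to0$ and using lower semicontinuity gives $R(\Pi^T)\le R(\Pi)$. Theorem 2.7 and lower semicontinuity now give (b).

*(a) implies (b), and so does (c) when $R$ is sensitive.* If (b) fails, take a generic step from $\Pi$ to $\Pi'$ with $R(\Pi')>R(\Pi)$. Part 3 of Lemma 2.3 and lower semicontinuity give (4), so (a) fails.

If $R$ is sensitive, the flow of Lemma 2.3 is strictly better than the baseline under $\bar P$. It is strictly worse under every $P_\omega$. By part 2 of that lemma, the error probability of any test under $\bar P$ and its worst error probability under the $P_\omega$ sum to at least $1-1/N$. So (c) fails.

*The representation.* Condition (b) directly makes $R$ a nondecreasing function of $I$ on generic profiles. For the extension, let $\Pi,\Pi'$ be valid with $I(\Pi')\le I(\Pi)$, and take generic $\Pi_m\to\Pi$ with $R(\Pi_m)\to R(\Pi)$.

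If $I(\Pi')<I(\Pi)$ or $I(\Pi')=0$, then $I(\Pi')\le I(\Pi_m)$ for large $m$, and hence $R(\Pi')\le R(\Pi)$. In the remaining case, Lemma 2.1 and mixing with $\delta$ express $\Pi'$ as a limit of valid profiles with strictly smaller $I$. Lower semicontinuity gives the same conclusion. $\square$

**Proof of Corollary 2.10.** *Part 1.* For $m\ge3$, cut $[0,1]$ into $m^2$ equal cells. For $i=1,\dots,m$, let $G_i$ have density $(m+1)/2$ on the cells whose index is $i$ modulo $m$, and $1/2$ elsewhere. These curves have mean $\mathrm{id}$ and lie within $1/m$ of it. Their common value of $\mathrm{KL}$ tends to infinity with $m$.

Let $\Pi_m$ give mass $1/(2m)$ to each $G_i$, and mass $1/4$ to each of $\mathrm{id}\pm h_{1/2}/m$. Then $\Pi_m$ is generic, $I(\Pi_m)\to\infty$ and $R(\Pi_m)\to0$. By (b), $R$ vanishes on histogram profiles. Lemma 2.1 and lower semicontinuity extend this to all valid profiles.

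*Part 2.* Both $R$ and $I$ are linear and vanish at $\delta$. Given two generic profiles, mix the one with larger $I$ with $\delta$ until their values of $I$ agree. By (b), $R/I$ is then a constant $c$ on generic profiles. A mixture of a histogram profile and a generic one is generic, so $R=cI$ on all histogram profiles.

For $G\in\mathcal H$ and small $s>0$, let $G_s=\mathrm{id}-s(G-\mathrm{id})$. Then $s\delta_G+\delta_{G_s}\in\mathcal S$, so
$$s\Psi(G)+\Psi(G_s)=c\,[s\,\mathrm{KL}(G)+\mathrm{KL}(G_s)].$$
Since $\Psi\ge0$ and $\mathrm{KL}(G_s)=O(s^2)$, letting $s\to0$ gives $\Psi\le c\,\mathrm{KL}$ on $\mathcal H$. The displayed identity then forces equality. $\square$

**Proof of Theorem 3.1.** Fix $j$ with $I(B_j;X)<\infty$, and let $F$ be the law of $B_j$. Put $r=\lceil\sqrt{n/K}\,\rceil\le2\sqrt{n/K}$.

The first training set cuts $(0,1)$ into $n+1$ spacings. Merge consecutive spacings into $L=\lceil(n+1)/r\rceil$ blocks, with $1\le r_l\le r$ spacings in block $l$. Since $F$ is atomless, the $F$-masses $m_l$ of the blocks have the Dirichlet distribution with parameters $(r_1,\dots,r_L)$.

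For the analysis only, let $\tilde F$ give mass $r_l/(n+1)$ to block $l$ and be proportional to $F$ within each block. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm E\,\mathrm{KL}(F\|\tilde F)\le\sum_l\frac{(n+1)\,\mathrm E\,m_l^2}{r_l}-1=\frac{L-1}{n+2}\le\frac1r\le\sqrt{\frac Kn}. \tag{8}$$
The distribution functions $\tilde F$ and $\hat F_j$ agree at the block endpoints, so they differ by at most $r/(n+1)$.

Let $\tilde q(w,a,x)$ be the probability of the bin containing $a$ under the distribution function $\tilde F(b_j(\cdot,x))$. Bins are intervals, so $K\tilde q\le Kq_j+2Kr/(n+1)\le Kq_j+\gamma$.

Condition on the first training set and fix $w$. A change of reference measure, followed by data processing, gives
$$\begin{aligned}
\mathrm E_X\,\mathrm{KL}\big(P_{S_w|X}\,\|\,\mathrm{Uniform}\{1,\dots,K\}\big)
&\le\mathrm E_X\,\mathrm{KL}(P_{B_j|X}\|\tilde F)+\mathrm E\log\big(K\tilde q(w,A,X)\big)\\
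&\le I(B_j;X)+\mathrm{KL}(F\|\tilde F)+\mathrm E\log\big(Kq_j(w,A,X)+\gamma\big).
\end{aligned} \tag{9}$$

The update keeps $w^t$ a probability vector, because $\sum_jw_jq_j=1/K$. Therefore
$$\sum_{t=1}^n\log\big(Kq_j(w^t,A_t,X_t)+\gamma\big)=n\log(1+\gamma)+\log\frac{w_j^{n+1}}{w_j^1}\le n\gamma+\log J.$$
The sample $(A_t,X_t)$ is independent of $w^t$ and of the first training set. Apply (9) at $w=w^t$, average over $t$ and the data, and use (8). This proves (5).

Finally, condition on the training data and $T$. The smoothed conformal rank $U$ is uniform, and it depends on the test sample only through $\hat S$. The conditioning variables are independent of $X$, so
$$I(U;X)\le I(U;X\mid\text{training},T)\le I(\hat S;X\mid\text{training},T).$$
The last quantity is at most the left side of (5). $\square$
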